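# How Much Disagreement Empties the Contested Pile? Envy-Free Allocation of Indivisible Objects beyond Two Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $m$ indivisible objects to $n$ agents with ordinal preferences, where envy-freeness is defined by stochastic dominance. For two agents, the AL method and its generalization GAL avoid envy by leaving some objects in a contested pile. We ask how much disagreement among the agents makes such a pile unnecessary. Call a profile $D$-separated if any two upper contour sets of different agents are disjoint, cover all the objects, or differ in at least $D$ objects. For two agents and even $m$, separation $1$ guarantees a complete envy-free assignment. We prove that for every fixed $n\ge 3$ and $m$ divisible by $n$, the separation needed is $\Theta(\log m)$. More generally, for fixed $n\ge3$ and sufficiently many objects, separation $D$ guarantees that $2^{\Theta(D)}$ objects can be allocated without envy, and no more. If local Pareto optimality is also required, the guarantee drops to $D^{\Theta(1)}$. The positive results allow indifferences and come with polynomial-time algorithms. The negative results hold for strict preferences.

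## 1 Introduction

Differences in taste are what make fair division of indivisible objects possible. In the *assignment problem*, agents $N=\{1,\dots,n\}$ rank a set $O$ of $m$ objects, which must be allocated without monetary transfers. An assignment is *envy-free (EF)* if each agent's bundle stochastically dominates every other bundle according to that agent's ranking. If two agents have the same strict ranking, only the empty assignment is EF.

For two agents with strict preferences, the AL method of Brams, Kilgour and Klamler (2014) computes a maximal EF assignment and leaves the other objects in a *contested pile*. Its outcome is *locally Pareto optimal (LPO)*, which means Pareto optimal for the objects that it allocates. Aziz (2014) extended the method to preferences with indifferences. His algorithm, GAL, leaves an empty pile whenever a complete EF assignment exists. Very little disagreement is needed for this. If $m$ is even, it suffices that no nonempty proper subset of the objects is strictly preferred to all remaining objects by both agents.

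We ask whether pairwise disagreement has the same effect when there are more agents. *If every two agents disagree by a given amount throughout their rankings, how many objects can be kept out of the contested pile?*

To measure disagreement, define an *upper set* of an agent to be a set of objects that the agent strictly prefers to all the others. A profile is *$D$-separated* if any two upper sets of different agents are disjoint, cover $O$, or differ in at least $D$ objects. The first two alternatives deal with the ends of the rankings, where the sets are too small or too large to differ in $D$ objects. For $D=1$ this is the two-agent condition above.

For three or more agents, no constant separation is enough. Our main result determines the guarantee up to a constant factor in the exponent. It also shows that local Pareto optimality, which GAL provides at no cost, becomes very expensive.

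**Theorem 1.** *Fix $n\ge3$. There are constants $c_1,c_2>0$, depending only on $n$, such that the following hold for all integers $D$ and $m$ with $c_2\le D\le m$.*

*(i) Every $D$-separated profile of weak preferences admits an EF assignment of at least $\min\{2^{c_1D},\,n\lfloor m/n\rfloor\}$ objects. It also admits an EF and LPO assignment of at least $c_1D$ objects. Both can be computed in polynomial time.*

*(ii) If $m\ge2^{c_2D}$, there is a $D$-separated profile of strict preferences in which every EF assignment allocates at most $2^{c_2D}$ objects.*

*(iii) If $m\ge c_2D^3$, there is a $D$-separated profile of strict preferences in which every EF and LPO assignment allocates at most $c_2D^3$ objects.*

The bounds in (ii) and (iii) do not grow with $m$. For fixed $n\ge 3$, the contested pile therefore changes abruptly at logarithmic separation. A sufficiently large multiple of $\log m$ reduces it to the unavoidable $m\bmod n$ objects. With a small multiple of $\log m$, it may have to contain all but $m^{\varepsilon}$ objects. In particular, the separation that guarantees a complete EF assignment is $\Theta(\log m)$ when $n$ divides $m$ (Theorem 2).

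## 2 Related work

Our fairness notion is also known as necessary envy-freeness (Bouveret et al., 2010) and SD envy-freeness (Aziz et al., 2015). For two agents with strict preferences and even $m$, Brams et al. (2014) showed that a complete EF assignment exists exactly when the agents' sets of top $k$ objects differ for every odd $k$. Aziz et al. (2015) treated two agents with indifferences by a reduction to matching. For three agents, deciding whether a complete EF assignment exists is NP-complete (Aziz et al., 2016, 2024). An equally simple characterization is thus unlikely, which makes sufficient conditions the natural goal.

Benadè et al. (2023) proved that a complete EF assignment exists with high probability if the rankings are independent and uniformly random, $n$ divides $m$, and $m=\omega(n^2)$. Our condition is deterministic, and it covers rankings that are much closer to one another than random rankings are.

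Conditions based on dissimilarity have been studied for known additive utilities by Gorantla et al. (2023) and Gagushin et al. (2025). The latter construct a fractional assignment in which dissimilar agents strictly prefer their own shares, and then round it. We follow this general plan. In their setting there is one constraint per ordered pair of agents. Here there is one per pair of agents and upper set, and Theorem 1(ii) shows that a dependence on the number of objects cannot be avoided. We are not aware of earlier bounds of this kind for ordinal preferences and three or more agents.

Three further ideas come from other areas. Lemma 2 adapts the connection between matchings and distance to monotonicity (Fischer et al., 2002), together with the level-set formula for $L_1$ distance (Berman et al., 2014). Lemma 4 adapts the rounding method of Beck and Fiala (1981), as applied to permutations by Bohus (1990). The recursion in Algorithm 2 follows a hypergraph of Pálvölgyi (2010) that has no proper two-colouring, in the form described by Matoušek (2011, Section 5). We prove everything that we need from these sources.

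## 3 Preliminaries

Each agent $i\in N$ has a weak order $\succsim_i$ on $O$, with strict part $\succ_i$. Throughout, $n\ge2$ and logarithms are to base $2$. When we select an agent's best or worst objects from a set, ties are broken arbitrarily.

A set $U\subseteq O$ is an *upper set* of $i$ if $o\in U$ and $o'\succsim_i o$ imply $o'\in U$. The upper sets of an agent form a chain from $\emptyset$ to $O$. Their complements are the agent's *lower sets*.

An *assignment* $p$ consists of pairwise disjoint bundles $p(1),\dots,p(n)\subseteq O$. The unallocated objects form its *contested pile*, and $p$ is *complete* if the pile is empty. The *surplus* of $i$ over $j$ on a set $U$ is
$$s_{ij}(p,U)=|p(i)\cap U|-|p(j)\cap U|.$$
Agent $i$ *SD-prefers* a bundle $A$ to a bundle $B$ if $|A\cap U|\ge|B\cap U|$ for every upper set $U$ of $i$. The preference is *strict* if one of these inequalities is strict.

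**Definition 1 (EF).** An assignment $p$ is *envy-free* if $s_{ij}(p,U)\ge0$ for all agents $i,j$ and every upper set $U$ of $i$.

Taking $U=O$ shows that the bundles of an EF assignment have equal size. Hence it allocates at most $n\lfloor m/n\rfloor$ objects.

**Definition 2 (LPO).** An assignment $p$ is *locally Pareto optimal* if there is no assignment $q$ of the same objects such that every agent $i$ SD-prefers $q(i)$ to $p(i)$ and some agent does so strictly.

**Definition 3 (Separation).** Let $1\le D\le m$ be an integer. A profile is *$D$-separated* if for all agents $i\ne j$, every upper set $U$ of $i$ and every upper set $V$ of $j$,
$$U\cap V=\emptyset,\qquad U\cup V=O,\qquad\text{or}\qquad|U\triangle V|\ge D.$$

Separation is preserved if $D$ is decreased or if adjacent indifference classes of an agent are merged.

The two-agent case follows from the matching approach of Aziz et al. (2015). We include the short argument for comparison.

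**Lemma 1.** *For two agents, every $1$-separated profile admits an EF assignment of $2\lfloor m/2\rfloor$ objects.*

*Proof.* Give each agent slots $1,\dots,\lfloor m/2\rfloor$. Slot $t$ of agent $i$ accepts the objects in the smallest upper set of $i$ with at least $2t-1$ elements.

Consider a nonempty set of slots in which the two agents' largest indices are $t_1$ and $t_2$, with index $0$ for an absent agent. It has at most $t_1+t_2$ slots. It accepts a union $U\cup V$ of upper sets with $|U|\ge2t_1-1$ and $|V|\ge2t_2-1$. Hall's condition can fail only if $t_1=t_2$ and $U=V$ has exactly $2t_1-1$ elements. Since $0<2t_1-1<m$, separation excludes this.

Hence all slots can be filled with distinct objects. In each of its upper sets, an agent then holds either at least half of the objects or all $\lfloor m/2\rfloor$ objects of its bundle. In both cases its surplus is nonnegative. ∎

For even $m$, GAL therefore returns a complete, EF and LPO assignment on such a profile (Aziz, 2014, Theorem 1). A third agent changes the situation.

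**Example 1.** The following strict profile is $1$-separated.
$$\begin{aligned}
\succ_1&:\ o_1,o_2,o_4,o_5,o_6,o_3\\
\succ_2&:\ o_2,o_3,o_1,o_4,o_5,o_6\\
\succ_3&:\ o_3,o_6,o_5,o_4,o_1,o_2
\end{aligned}$$
A complete EF assignment must give $o_i$ to agent $i$ for $i=1,2,3$. Agents $1$ and $2$ must then each receive one of $o_4,o_5,o_6$, and whoever receives the worse one is envious. Apart from their first choices, they disagree only about $o_3$, which neither of them can have.

## 4 RAR — Reserve and Round

We first describe the algorithm informally. For a set $U$ and an agent $j$, let
$$d_j(U)=\min\{|U\triangle V|:\ V\text{ is an upper set of }j\}.$$
We show that some fractional assignment gives each agent $i$ a surplus of at least $d_j(U)/n^3$ over each agent $j$ on each of its upper sets $U$. Rounding changes these surpluses by a logarithmic amount. In the middle of a ranking, separation makes $d_j(U)$ large enough to absorb this error. Near the ends it does not, so the algorithm first *reserves* some objects. Each agent receives some of its best objects, and some of its worst objects go to the others.

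Suppose that every agent has at most $k$ indifference classes, and put
$$\ell=\lceil\log(nk)\rceil,\qquad E=48n\ell,\qquad H=4n^4E=192n^5\ell.$$

---

**Algorithm 1: RAR**

*Input:* a $2H$-separated profile with $m\ge3nH$ and at most $k$ indifference classes per agent.

*Output:* an EF assignment $p$.

1. For each agent $i$, let $T_i$ be its largest upper set with fewer than $H$ objects, and let $B_i$ be its largest lower set with fewer than $H$ objects.
2. Give each agent $i$ its $nE$ best objects in $T_i$, or all of $T_i$ if there are fewer.
3. For each agent $i$, take its $(n-1)E$ worst unallocated objects in $B_i$, or all of them if there are fewer. Distribute them among the other agents, at most $E$ to each.
4. Using objects outside $\bigcup_i(T_i\cup B_i)$, fill every bundle to size $2nE$ and put $m\bmod n$ further objects in the contested pile. Call the resulting assignment $q$.
5. Restrict the preferences to the set $X$ of remaining objects. Compute a fractional assignment of $X$ as in Lemma 3, and round it to an assignment $r$ as in Lemma 4.
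6. Return $p$, where $p(i)=q(i)\cup r(i)$.

---

The next three lemmas hold for every profile. We state them for $O$ and will apply them to $X$.

Fix agents $i\ne j$. A *swap pair* is a pair of objects $(a,b)$ with $a\succ_i b$ and $b\succsim_j a$. It *crosses* an upper set $U$ of $i$ if $a\in U$ and $b\notin U$. A single fractional matching of swap pairs can serve all upper sets at once.

**Lemma 2.** *There are weights $w(a,b)\ge0$ on the swap pairs such that the pairs containing any given object have total weight at most $1$, and the pairs crossing any upper set $U$ of $i$ have total weight at least $d_j(U)$.*

*Proof.* Suppose not. By Farkas' lemma, there are numbers $y_o\ge0$ for the objects and $\lambda_U\ge0$ for the upper sets of $i$ such that
$$\sum_o y_o<\sum_U\lambda_U\,d_j(U),\tag{1}$$
and such that $y_a+y_b\ge\sum_{U\text{ crossed by }(a,b)}\lambda_U$ for every swap pair $(a,b)$.

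Let $u(o)=\sum_{U\ni o}\lambda_U$. Then
$$u(a)-u(b)\le y_a+y_b\qquad\text{whenever }b\succsim_j a.\tag{2}$$
Indeed, if $a\succ_i b$, this is the inequality for the swap pair $(a,b)$. Otherwise the left side is at most $0$.

Define $v(b)=\max\{u(a)-y_a:\ b\succsim_j a\}$. The choice $a=b$ gives $v(b)\ge u(b)-y_b$, and (2) gives $v(b)\le u(b)+y_b$. Every level set $\{v>t\}$ is an upper set of $j$. Each nonempty upper set $U$ of $i$ equals $\{u>t\}$ for all $t$ in an interval of length $\lambda_U$. Therefore
$$\sum_o y_o\ \ge\ \sum_o|u(o)-v(o)|\ =\ \int_{-\infty}^{\infty}\big|\{u>t\}\triangle\{v>t\}\big|\,dt\ \ge\ \sum_U\lambda_U\,d_j(U).$$
This contradicts (1). ∎

A *balanced fractional assignment* consists of numbers $x_i(o)\ge0$ with $\sum_i x_i(o)=1$ for each object $o$ and $x_i(O)=m/n$ for each agent $i$. Here $x_i(U)=\sum_{o\in U}x_i(o)$.

**Lemma 3.** *One can compute in polynomial time a balanced fractional assignment $x$ such that*
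$$x_i(U)-x_j(U)\ge d_j(U)/n^3$$
*for all agents $i\ne j$ and every upper set $U$ of $i$.*

*Proof.* Fix $i\ne j$ and take the weights of Lemma 2. From each swap pair $(a,b)$, let every agent choose an object that it weakly prefers to the other one, with $i$ choosing $a$ and $j$ choosing $b$. Each agent receives the amount $w(a,b)/n$ of its choice. This uses at most one unit of each object. Divide what remains of each object equally among the agents, and call the result $x^{ij}$.

All agents receive the same total, so $x^{ij}$ is balanced. If an upper set of an agent contains another agent's choice from a pair, then it also contains the agent's own choice. Hence every agent has nonnegative surplus over every other agent on each of its upper sets. For an upper set $U$ of $i$, each pair crossing $U$ contributes $w(a,b)/n$ to the surplus of $i$ over $j$. That surplus is thus at least $d_j(U)/n$.

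The average of the $n(n-1)$ assignments $x^{ij}$ satisfies all the required inequalities. A solution can therefore be found by linear programming. ∎

**Lemma 4.** *Suppose that $n$ divides $m$ and that every agent has at most $k$ indifference classes. Given a rational balanced fractional assignment $x$, one can compute in polynomial time a complete assignment $r$ with bundles of size $m/n$ such that*
$$\big|\,|r(j)\cap U|-x_j(U)\,\big|\le24n\ell=E/2$$
*for every agent $j$ and every upper set $U$ of any agent.*

*Proof.* Call a variable $x_j(o)$ *floating* if it lies strictly between $0$ and $1$. We proceed in phases. In each phase we freeze the other variables and require certain sums of floating variables to keep their current values. We then move to a vertex of the polytope defined by these equations and the bounds $0\le x_j(o)\le1$.

At a vertex, the number of floating variables is at most the number of equations that involve them. We always preserve the sum for each object and the total for each agent. An object with a floating variable thus has at least two, so $f$ floating variables occur in at most $f/2$ object equations.

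In the first phase we preserve $x_j(U)$ for every $j$ and every nonempty upper set $U$ of any agent. These are at most $n^2k$ equations, and they include the agents' totals. This phase causes no error. Afterwards the number $f$ of floating variables satisfies $f\le f/2+n^2k$, so $f\le2n^2k$.

While $f>8n$, we perform the following phase. For all $i,j\in N$, including $i=j$, list the floating variables $x_j(o)$ in decreasing order of $\succsim_i$. Cut the list into consecutive groups of size $4n$, leaving fewer than $4n$ variables at the end, and preserve the sum of each group. Each variable is in $n$ lists, so there are at most $f/4$ groups. The new number of floating variables is at most
$$f/2+n+f/4\le7f/8.$$
For an upper set $U$ of $i$, the floating variables in $x_j(U)$ form an initial segment of a list. This segment consists of whole groups and fewer than $4n$ further variables. Hence $x_j(U)$ changes by less than $4n$. Since $(7/8)^6<1/2$ and $2n^2k/2^{\ell-1}\le4n$, there are at most $6(\ell-1)$ such phases.

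In the last phase we preserve only the object sums and the agents' totals. The right-hand sides are integers, and the matrix is the incidence matrix of a bipartite graph. Every vertex is therefore integral. At most $8n$ variables change, so the total error is at most $24n(\ell-1)+8n\le24n\ell$.

Each phase multiplies the common denominator by at most the absolute value of a determinant of a $0/1$ matrix of polynomial size. All numbers thus have polynomial length. ∎

**Proposition 1.** *Suppose that the profile is $2H$-separated, every agent has at most $k$ indifference classes, and $m\ge3nH$. Then RAR returns an EF assignment of $n\lfloor m/n\rfloor$ objects in time polynomial in $n$ and $m$.*

*Proof.* We first check that the steps can be carried out. For $i\ne j$, the sets $T_i$ and $T_j$ differ in fewer than $2H$ objects and do not cover $O$, so they are disjoint. The upper sets $O\setminus B_i$ and $O\setminus B_j$ intersect and differ in fewer than $2H$ objects. They therefore cover $O$, so $B_i$ and $B_j$ are disjoint. Also $T_i\cap B_i=\emptyset$, because $T_i$ is the smaller of the two nested upper sets $T_i$ and $O\setminus B_i$.

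An agent receives at most $nE$ objects in Step 2 and at most $(n-1)E$ in Step 3. At least $nH\ge2n^2E+n$ objects are available for Step 4. Afterwards $n$ divides $|X|$, and $|O\setminus X|\le3n^2E$.

Fix agents $i\ne j$ and an upper set $U$ of $i$. The upper sets of the restricted preferences are the intersections of the original upper sets with $X$. Lemmas 3 and 4 give
$$s_{ij}(r,U)\ \ge\ \frac{\max\{0,\ d_j(U)-3n^2E\}}{n^3}-E.\tag{3}$$
We show that $s_{ij}(p,U)=s_{ij}(q,U)+s_{ij}(r,U)$ is nonnegative.

*Case 1: $|U|<H$.* Then $U\subseteq T_i$. If agent $i$ received all of $U$ in Step 2, we are done. Otherwise it received $nE$ objects in Step 2, all of them in $U$. In $q$, agent $j$ can have received objects of $T_i$ only in Step 3. Hence $s_{ij}(q,U)\ge nE-(n-1)E=E$, and (3) completes this case.

*Case 2: $|O\setminus U|<H$.* Let $L=O\setminus U$, so that $L\subseteq B_i$. The bundle $q(i)$ contains no object of $B_i$, and the bundles of $q$ have equal size. Hence $s_{ij}(q,U)=|q(j)\cap L|$. If $L\cap X=\emptyset$, then $s_{ij}(r,U)=0$ and we are done. Otherwise some object of $L$ was still unallocated after Step 3. That step then distributed $(n-1)E$ objects of $B_i$, all of them in $L$, and gave exactly $E$ of them to $j$. Again (3) completes the case.

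*Case 3: $|U|\ge H$ and $|O\setminus U|\ge H$.* For any upper set $V$ of $j$, each of the three alternatives in Definition 3 gives $|U\triangle V|\ge H$. Thus $d_j(U)\ge H=4n^4E$. Since $|q(j)|=2nE$, inequality (3) yields
$$s_{ij}(p,U)\ \ge\ -2nE+\frac{4n^4E-3n^2E}{n^3}-E\ =\ \Big(2n-1-\frac3n\Big)E\ >\ 0.\qquad∎$$

The separation required in Proposition 1 depends on the number of indifference classes and not on $m$. This is useful even for strict preferences, because we can introduce indifferences when the separation is small.

**Proposition 2.** *Let $k\ge n$ be an integer with $576n^6\lceil\log(nk)\rceil\le D$. For every $D$-separated profile, with any number of indifference classes, one can compute in polynomial time an EF assignment of at least $\min\{k-2n,\ n\lfloor m/n\rfloor\}$ objects.*

*Proof.* For each agent $i$ with more than $k$ classes, let $W_i$ be the union of its first $k-1$ classes, and merge all its other classes into one. The coarsened profile is $D$-separated, and $3nH\le D\le m$. By Proposition 1, RAR returns an assignment $p$ that is EF for the coarsened profile and leaves at most $n-1$ objects unallocated. If no preference was changed, we are done.

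Otherwise let $t=\lfloor k/n\rfloor-1$. For an agent $i$ whose preference was changed, at least $k-n$ objects of $W_i$ are allocated, and no agent holds more of them than $i$. Hence $|p(i)\cap W_i|\ge t$. In particular, all bundles have at least $t$ objects. For every agent $i$, let $p'(i)$ consist of the $t$ best objects of $p(i)$ under the original preference.

Consider an original upper set $U$ of any agent $i$. If $|p(i)\cap U|\ge t$, then $|p'(i)\cap U|=t\ge|p'(j)\cap U|$ for all $j$. If $|p(i)\cap U|<t$, then either the preference of $i$ was unchanged or $U\subset W_i$. In both cases $U$ is an upper set of the coarsened preference, so
$$|p'(i)\cap U|=|p(i)\cap U|\ge|p(j)\cap U|\ge|p'(j)\cap U|.$$
Thus $p'$ is EF for the original profile. It allocates $nt\ge k-2n$ objects. ∎

RAR does not ensure local Pareto optimality. A direct construction does, but it allocates far fewer objects.

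**Proposition 3.** *For every $D$-separated profile, one can compute in polynomial time an EF and LPO assignment of at least $D/2-n$ objects.*

*Proof.* Let $t=\lfloor D/(2n)\rfloor$. We may assume $t\ge1$. Let $A_i$ be the largest upper set of $i$ with fewer than $t$ objects, and let $A_i^+$ be the next upper set. We construct disjoint bundles of size $t$ with $A_i\subseteq p(i)\subseteq A_i^+$.

Upper sets of different agents that have fewer than $D/2$ objects each are disjoint. We can therefore give such a bundle to every agent with $|A_i^+|<D/2$, and at the same time give $A_i$ to every other agent. We then complete the remaining bundles one at a time. This is possible because, for these agents, $|A_i^+|\ge nt$ and the other agents hold at most $(n-1)t$ objects.

Each agent SD-prefers its bundle to every set of $t$ objects, so $p$ is EF. A reassignment of the same objects that all agents SD-prefer must give $t$ objects to each agent. No agent can strictly prefer it, so $p$ is LPO. ∎

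## 5 Separated profiles with a large contested pile

In this section $n\ge3$ and $D\ge1$. As in Example 1, we want two agents whose disagreement over a long stretch of their rankings is confined to objects that cannot help them. There must now be $D$ such objects. We use a recursive construction to deny each of them to the agent who needs it, while keeping every pair of agents separated.

We build the rankings from the top down. Let $R$ be a set of objects containing pairwise disjoint sets $P_1,\dots,P_n,Q_1,\dots,Q_n$, each of size $D$.

**Definition 4 (Schedule).** A *schedule* consists of sets $L_i^t\subseteq R$, for $i\in N$ and $t=0,\dots,\tau$, with $L_i^0=P_i$ and $L_i^\tau=R\setminus Q_i$. In each step from $t-1$ to $t$, exactly one agent $i$ adds one object $o$ to its set, and we say that *$i$ lists $o$*. The schedule is *safe* if $|L_i^t\triangle L_j^t|\ge D$ for all $t$ and all $i\ne j$.

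We regard $P_i$ as listed by $i$ from the start. To list a set means to list its objects one at a time. An object *separates* two agents while exactly one of them has listed it.

A schedule induces a strict profile as follows. Add pairwise disjoint blocks $F_0,\dots,F_\tau$ of new objects. Each block has at least $D$ objects and is ordered in the same way by all agents. The ranking of agent $i$ starts with $P_i$ and then $F_0$. For $t=1,\dots,\tau$, it continues with the object that $i$ lists in step $t$, if there is one, followed by $F_t$. It ends with $Q_i$. The orders within $P_i$ and $Q_i$ are arbitrary.

**Lemma 5.** *A profile induced by a safe schedule is $D$-separated.*

*Proof.* Let $U$ and $V$ be upper sets of agents $i\ne j$ with $U\cap V\ne\emptyset$ and $U\cup V\ne O$.

If $U\subseteq P_i$, then $V$ contains an object outside $P_j$, so $P_j\subseteq V\setminus U$. If $O\setminus U\subseteq Q_i$, then $V$ omits an object outside $Q_j$, so $Q_j\subseteq U\setminus V$. The same arguments apply with the two agents exchanged.

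In the remaining case,
$$U=L_i^t\cup F_0\cup\dots\cup F_{t-1}\cup F'$$
for some $t$ and some $F'\subseteq F_t$. The set $V$ has the same form for agent $j$ and some $t'$, and we may assume $t'\ge t$. If $t'\ge t+2$, then $F_{t+1}\subseteq V\setminus U$. Otherwise, since a step changes only one agent's set, the pair $(L_i^t,L_j^{t'})$ equals $(L_i^t,L_j^t)$ or $(L_i^{t'},L_j^{t'})$. Safety then gives $|U\triangle V|\ge D$. ∎

Given an assignment $p$, we define the *balance* $\sigma_{ij}(t)$ as a sum over the objects that separate $i$ and $j$ at time $t$. Such an object contributes $+1$ if it is owned by the one of the two agents who has listed it. It contributes $-1$ if it is owned by the other one, and $0$ otherwise.

**Lemma 6.** *Let $p$ be EF for a profile induced by a schedule. Then $\sigma_{ij}(t)\ge0$ for all $i\ne j$ and all $t$. If $\sigma_{ij}(t)=0$, then neither $i$ nor $j$ receives an object of $F_t$.*

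*Proof.* Let $U_i=L_i^t\cup F_0\cup\dots\cup F_{t-1}$, and define $U_j$ in the same way. These are upper sets of $i$ and $j$. Objects in both sets cancel, so
$$\sigma_{ij}(t)=s_{ij}(p,U_i)+s_{ji}(p,U_j).$$
Both terms are nonnegative, which proves the first claim.

If the balance is $0$, then both terms are $0$. Suppose that $F_t$ meets $p(i)\cup p(j)$, and let $o$ be the first such object in $F_t$. By symmetry, assume $o\in p(j)$. The upper set of $i$ that ends with $o$ consists of $U_i$ and an initial segment of $F_t$. On this set the surplus of $i$ over $j$ is $-1$, a contradiction. ∎

We now define the schedule. It maintains a *guard*, which is a set of $D$ objects listed by agent $2$ and by no other agent. The guard keeps agents $1$ and $2$ separated. The following procedure briefly removes it whenever $D$ other objects can take over this role.

---

**Algorithm 2: $\mathrm{Test}(a,h)$**

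1. If $h=0$, return.
2. If $a=0$, agents $1$ and $3$ list the guard. Then agent $2$ lists $D$ new objects, which become the guard. Return.
3. Otherwise, take a new object $o$ and do the following in order:
   - agent $3$ lists $o$;
   - call $\mathrm{Test}(a,h-1)$;
   - agent $1$ lists $o$;
   - call $\mathrm{Test}(a-1,h)$;
   - agent $2$ lists $o$.

---

The full schedule has four stages.

- *Stage 1.* Agents $2$ and $3$ list $P_1$. The first guard is $P_2$.
- *Stage 2.* For $r=1,\dots,D$: agent $2$ lists a new object $z_r$, then $\mathrm{Test}(D,D+1)$ is run, and then agent $1$ lists $z_r$.
- *Stage 3.* Agents $1$ and $2$ list $P_3$. Let $t^*$ be the time at which this stage ends.
- *Stage 4.* For each $i$, all agents other than $i$ list $Q_i$. After that, each agent $i$ lists the rest of $R\setminus Q_i$.

Here $R$ consists of the sets $P_i$ and $Q_i$ and all objects created in Stage 2.

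**Lemma 7.** *This schedule is safe.*

*Proof.* Consider any time before the second part of Stage 4. An agent $i\ge4$ is separated from all other agents by $P_i$. Agent $3$ is separated from agents $1$ and $2$ by $P_3$ until the end of Stage 2, and by $z_1,\dots,z_D$ from then on.

Agents $1$ and $2$ are separated by the guard, except while it is being replaced in a call with $a=0$. The parameter $a$ starts at $D$ and decreases only in the second recursive call of Step 3. During a call with $a=0$, therefore, $D$ enclosing calls have an object that agent $1$ has listed and agent $2$ has not.

In the second part of Stage 4, the set $Q_i$ separates agent $i$ from every other agent. ∎

**Lemma 8.** *In a profile induced by this schedule, no EF assignment gives any of $z_1,\dots,z_D$ to agent $1$.*

*Proof.* Suppose that $p$ is EF and that $r$ is the smallest index with $z_r\in p(1)$. We follow a path of calls in the $r$th run of $\mathrm{Test}(D,D+1)$. From a call with object $o$, we move to its first recursive call if $o\in p(1)$, and to its second recursive call otherwise. The path ends at a call in which exactly one of $a$ and $h$ is $0$.

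At the start of a call $\mathrm{Test}(a,h)$ on this path, the objects listed by some but not all of the agents $1,2,3$ are as follows.

| Objects | Listed by | Known about the owner |
|---|---|---|
| the $D$ objects of $P_3$ | $3$ | |
| the guard | $2$ | |
| $z_1,\dots,z_{r-1}$ | $1,2$ | not agent $1$ |
| $z_r$ | $2$ | agent $1$ |
| $D+1-h$ objects of enclosing calls | $3$ | agent $1$ |
| $D-a$ objects of enclosing calls | $1,3$ | not agent $1$ |

The table is complete, because $P_1$, the earlier guards and the objects of completed calls have been listed by all three agents.

Suppose that the path ends with $h=0$, and consider $\sigma_{13}$ at that time. The set $P_3$ contributes at most $D$. The objects $z_1,\dots,z_{r-1}$ contribute at most $0$. The fifth row contributes $-(D+1)$. No other object separates agents $1$ and $3$, so $\sigma_{13}\le-1$.

Suppose instead that the path ends with $a=0$. Consider $\sigma_{12}$ just after agents $1$ and $3$ have listed the guard, before the new guard is introduced. Only $z_r$ and the objects of the last row separate agents $1$ and $2$. The former contributes $-1$ and the latter contribute at most $0$, so $\sigma_{12}\le-1$.

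Both cases contradict Lemma 6. ∎

**Proposition 4.** *For $n\ge3$, $D\ge1$ and $m\ge2n^2D^34^D$, there is a $D$-separated strict profile in which every EF assignment allocates at most $2n^3D^34^D$ objects.*

*Proof.* The recursion tree of $\mathrm{Test}(D,D+1)$ has $\binom{2D+1}{D}\le4^D$ leaves and one fewer internal node. Each internal node creates one object, and each leaf creates at most $D$. Counting also the objects $z_r$, we obtain
$$|R|\le2nD+D(D+1)4^D\le\tfrac32\,nD^24^D.$$
Since $\tau+1\le n|R|$, the set $R$ together with $\tau+1$ blocks of size $D$ has at most
$$(nD+1)|R|\le\tfrac43\,nD|R|\tag{4}$$
objects. This is at most $2n^2D^34^D$. Take all blocks of size $D$, and then enlarge $F_{t^*}$ until there are $m$ objects in total. The induced profile is $D$-separated by Lemmas 5 and 7.

Let $p$ be EF. At time $t^*$, only $z_1,\dots,z_D$ separate agents $1$ and $3$. Agent $1$ has listed these objects and, by Lemma 8, owns none of them. Hence $\sigma_{13}(t^*)\le0$. By Lemma 6, agent $1$ receives nothing from $F_{t^*}$, so $|p(1)|\le2n^2D^34^D$. All bundles have the same size, and the bound follows. ∎

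If the assignment must also be LPO, the recursion is not needed.

**Proposition 5.** *For $n\ge3$, $D\ge1$ and $m\ge4n^2D^3$, there is a $D$-separated strict profile in which every EF and LPO assignment allocates at most $4n^3D^3$ objects.*

*Proof.* In Stage 2, replace each run of $\mathrm{Test}(D,D+1)$ by two *handovers*. In a handover, agent $2$ first lists $D$ new objects. Then agents $1$ and $3$ list the old guard, and the new objects become the guard. The old or the new guard always separates agents $1$ and $2$. The other pairs are separated as in Lemma 7, so the schedule is safe.

Now $|R|=2nD+D(2D+1)\le3nD^2$, so the bound in (4) is at most $4n^2D^3$. Choose the blocks as in Proposition 4.

Let $p$ be EF and LPO, and suppose that $z_r\in p(1)$ for some $r$. Let $G$ be the guard after the first handover of iteration $r$. At that time, the objects separating agents $1$ and $2$ are those of $G\cup\{z_r\}$, and $z_r$ contributes $-1$ to their balance. By Lemma 6, agent $2$ owns some $y\in G$.

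Agent $2$ lists $z_r$ before $y$. Agent $1$ lists $y$ in the second handover, and hence before $z_r$. Exchanging $y$ and $z_r$ makes both agents strictly better off, which contradicts LPO.

Thus agent $1$ owns none of $z_1,\dots,z_D$. As in Proposition 4, it receives nothing from $F_{t^*}$, and the bound follows. ∎

*Proof of Theorem 1.* Let $c_1=1/(600n^6)$ and
$$k=\Big\lfloor\tfrac1n\,2^{\lfloor D/(576n^6)\rfloor}\Big\rfloor.$$
If $D$ is sufficiently large in terms of $n$, then $k$ satisfies the hypothesis of Proposition 2, and we have $k-2n\ge2^{c_1D}$ and $D/2-n\ge c_1D$. Part (i) follows from Propositions 2 and 3. For sufficiently large $c_2$, parts (ii) and (iii) follow from Propositions 4 and 5. ∎

## 6 Discussion

For every fixed number of agents, we have determined how the guaranteed number of objects allocated without envy grows with pairwise disagreement. This also answers the question in the title. For $m$ divisible by $n$, let $D_n(m)$ be the least $D$ such that every $D$-separated profile with $n$ agents and $m$ objects admits a complete EF assignment.

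**Theorem 2.** *We have $D_2(m)=1$ for all even $m$. For every fixed $n\ge3$ and all sufficiently large multiples $m$ of $n$,*
$$\big(\tfrac12-o(1)\big)\log m\ \le\ D_n(m)\ \le\ 384n^5\lceil\log(nm)\rceil.$$
*The same bounds hold if only strict preferences are allowed.*

*Proof.* The first claim is Lemma 1. The upper bound is Proposition 1 with $k=m$. By Proposition 4, separation $D$ is insufficient whenever $2n^3D^34^D<m$, even for strict preferences. This gives the lower bound. ∎

Coarse preferences make the requirement milder. If each agent sorts the objects into at most $k$ classes, Proposition 1 needs separation only $O(n^5\log(nk))$, however large $m$ becomes.

Theorem 1 also bears on extensions of GAL to more than two agents, a direction raised by Aziz (2014). The NP-completeness results for this problem leave open whether the guarantees of GAL could be met by a slow algorithm. For fixed $n\ge3$ and large $m$ divisible by $n$, apply Proposition 5 with $D=384n^5\lceil\log(nm)\rceil$. On the resulting profile, RAR finds a complete EF assignment in polynomial time, yet every EF and LPO assignment allocates only $O(\log^3m)$ objects. Any method that keeps both properties must therefore put almost everything in the contested pile, although no pile is needed for envy-freeness alone.

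Two quantitative questions remain open. We have not optimized the constants, and the dependence of $D_n(m)$ on $n$ is not determined. For EF and LPO assignments, the exact order of the guarantee lies between $D$ and $D^3$.
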